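# The Exact Number of Delay Coordinates for Distributed Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores for learning the coupling of hidden dynamical subsystems replace latent states by delay vectors. This step has been justified by the rule that $2d+1$ delay coordinates, shared among the sensors, determine a state of dimension $d$. We show that this rule can be wrong by a factor of order $d$ when the subsystems are coupled via a directed acyclic graph, and we find its exact replacement. The allocations of coordinates that can generically reconstruct the state are characterised by explicit linear inequalities. The least total is given by a closed formula in the graph, with worst case $\lfloor (d+3)^2/4\rfloor$. The lower bound allows arbitrary lags and holds on open sets of invertible systems. We also find the exact embedding dimensions at which every subsystem can be predicted from itself and its parents. At these dimensions the associated information criterion needs a dataset exponential in the depth of the graph.

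## 1 Introduction

A distributed dynamical system consists of nonlinear units that drive one another along the edges of a directed graph. The state of each unit is hidden, and a sensor reports one scalar function of it. In this paper we ask how many sensor readings are needed to stand in for the hidden state when the graph is a directed acyclic graph (DAG).

The question arises in structure learning. Cliff, Prokopenko and Fitch [1] model such a network as a *synchronous graph dynamical system* (GDS) and derive an information criterion for it from two reconstruction statements. Their Lemma 1 is local: the next observation of a subsystem is a function of its own delay vector and those of its parents. Their Lemma 2 is global: it recovers the whole state from delay vectors whose lengths $\kappa^i$ sum to $2d+1$, where $d$ is the total dimension. The same count is used in [2]. The penalty in the criterion is exponential in the $\kappa^i$, so it matters how small they can be.

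We determine the limits of both statements. The obstruction is that two orbits may differ in only a small downstream part of the network. Only the sensors in that part can tell them apart, yet every upstream variable is a free parameter that can be tuned to confuse those sensors. A common driver must therefore be paid for again at each sink that it reaches.

Our main result is that the least number of readings that generically determines the state is

$$
K(G)=\sigma+\sum_{j}\max(2,\sigma_j)\,d^j. \tag{1}
$$

Here $d^j$ is the dimension of subsystem $j$, $\sigma$ is the number of sinks, and $\sigma_j$ is the number of sinks reachable from $j$. This equals $2d+1$ only when there is a single sink, and it can be quadratic in $d$ even on trees of bounded degree. For the local statement, the exact requirement is that each $\kappa^i$ be at least $2d^i+1$ plus the total dimension of all strict ancestors of $i$. Finally, we draw consequences for the information criterion and its interpretation by transfer entropy.

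## 2 Related Work

Takens [3] and Aeyels [4] showed that $2d+1$ readings of one sensor determine the state of a generic system, and Aeyels [5] showed that this number cannot be reduced. Takens [6] later treated non-invertible maps, for which past readings determine the present state. Sauer, Yorke and Casdagli [7] and Deyle and Sugihara [8] allow the $2d+1$ readings to be divided among several sensors. Their sensors are generic functions of the *whole* state. Sensors confined to one subsystem are not generic in that sense, so our results do not contradict those theorems.

The closest work is that of Stark [9] on one system forced by another. His forced theorem reconstructs both systems from the driven one. His bundle theorem uses only $2d^i+1$ delays, but it embeds the driven state for a known, typical forcing state. Stark observed that exceptional forcing states can persist under perturbation. We determine the exact cost of this phenomenon for every DAG and every placement of the readings.

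For networks of differential equations, Joly [10] proved generic observability from a cell whose full state is recorded over a time interval. Obstructions imposed by the graph are studied in structural control theory [11] and, for nonlinear networks, by Berry and Sauer [12]. Barański, Gutman and Śpiewak [13] give thresholds for almost sure reconstruction, and Choi [14] gives a local rank test for multivariate lag patterns at a periodic point. We know of no earlier superlinear lower bound for generic exact reconstruction, nor of a characterisation of the feasible allocations.

Two of our tools adapt familiar ideas. Lemma 1 proves that a determinant is generically nonzero by exhibiting one sparse instance, as in structural control theory. Lemma 3 is a multijet transversality argument, and its count of points minus relations resembles Hrushovski's predimension [15].

## 3 Background

This section fixes the model and recalls the facts from differential topology that we use.

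### 3.1 Synchronous graph dynamical systems

Let $G$ be a DAG with vertex set $\mathcal V$, and let $\Pi(i)$ be the set of parents of $i$. Each vertex carries a compact smooth manifold $\mathcal M^i$ without boundary, of dimension $d^i\ge1$. Put $\mathcal M=\prod_i\mathcal M^i$. A *system* $F=(\{f^i\},\{\psi^i\})$ consists of smooth local maps and observation functions, with

$$
x^i_{t+1}=f^i\big(x^i_t,\langle x^p_t\rangle_{p\in\Pi(i)}\big),\qquad y^i_t=\psi^i(x^i_t)\in\mathbb R .
$$

This is the model of [1] without noise. We regard $x_t$ and $y^i_t$ as functions of the initial state $x=x_0$. The system is *invertible* if $x_0\mapsto x_1$ is a diffeomorphism.

A set of systems is *open* if it is open in the $C^1$ topology. A property is *generic* if it holds on a residual set in the $C^\infty$ topology. A property that fails on a nonempty open set is therefore not generic.

### 3.2 Ancestors and descendants

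Each vertex counts as its own ancestor and descendant. Write $\operatorname{An}(S)$ for the set of ancestors of members of $S$, and put

$$
d(S)=\sum_{j\in S}d^j,\qquad d=d(\mathcal V),\qquad D^i=d(\operatorname{An}(i)).
$$

A set is *ancestral* if it contains the ancestors of its members. Such a set carries an autonomous subsystem. A *downstream set* is a nonempty set that contains the descendants of its members. For a sink $s$, let $P_s$ be the set of vertices from which $s$ is the only reachable sink. The sets $P_s$ are disjoint downstream sets, and $\operatorname{An}(P_s)=\operatorname{An}(s)$.

### 3.3 Transversality

We use three standard facts [16].

* The preimage of a submanifold of codimension $k$ under a transverse map is a submanifold of codimension $k$. It is empty if $k$ exceeds the dimension of the domain.
* If a smooth finite-dimensional family of maps is jointly transverse to a submanifold, then almost every member is transverse to it.
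* If a map to $\mathbb R^k$ has a zero at which its derivative is onto, then every $C^1$-close map has a zero nearby.

## 4 Representing delay vectors as schedules

To cover non-uniform as well as uniform embeddings, we allow readings at arbitrary times. Let $n\ge d$ be the present time. An *orbit* will mean a segment $(x_0,\dots,x_{n+1})$.

**Definition 1 (Schedule).** A *schedule* is a set $\Lambda\subseteq\mathcal V\times\{0,\dots,n\}$. Two orbits have *equal readings* if they give the same $y^i_t$ for every $(i,t)\in\Lambda$. For a given system, the schedule

* *reconstructs* if any two orbits with equal readings have the same $x_n$;
* *predicts $i$* if any two orbits with equal readings have the same $y^i_{n+1}$.

Reconstruction implies prediction of every vertex. For an invertible system it means that the delay map is injective, and the origin of time is then immaterial.

Let $\kappa^i$ be the number of readings at $i$, and let $\kappa(S)=\sum_{i\in S}\kappa^i$. Let $\theta(S)\le\kappa(S)$ be the number of distinct times at which some vertex of $S$ is read.

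The *delay schedules* of [1] read vertex $i$ at the times $n-k\tau^i$, for $0\le k<\kappa^i$, with $n$ large enough that these are nonnegative. We call the delays *separated* if no two vertices share a reading time other than $n$. For example, one can take the $\tau^i$ to be distinct primes larger than all the $\kappa^i$.

**Definition 2 (Deficiency).** A schedule is *deficient* if some downstream set $S$ has $\kappa(S)\le d(S)+d(\operatorname{An}(S))$.

Deficiency can be located at one sink. Every downstream set $S$ satisfies

$$
\sum_{\text{sinks }s\in S}\big(D^s+d(S\cap P_s)\big)\ \ge\ d(S)+d(\operatorname{An}(S)). \tag{2}
$$

Indeed, each vertex of $\operatorname{An}(S)$ reaches a sink in $S$, so the left side counts it at least once. Each vertex of $S$ either reaches two sinks in $S$ or lies in some $S\cap P_s$, so it is counted at least twice. Since the sets $S\cap P_s$ are disjoint, a deficient schedule has a sink $s$ and a downstream set $S'$ with

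$$
S'\subseteq\operatorname{An}(s),\qquad \kappa(S')\le D^s+d(S'). \tag{3}
$$

## 5 Reconstructing synchronous GDSs from data

We first show that deficient schedules fail robustly (Sec. 5.1), and then prove a converse by counting dimensions (Sec. 5.2). Together these give the exact thresholds (Sec. 5.3), which we apply to the information criterion (Sec. 5.4).

### 5.1 Constructing ambiguous orbits

Call an orbit *simple* if, for each $j$, the points $x^j_0,\dots,x^j_{n+1}$ are distinct. Along a simple orbit, the derivatives of the $f^j$ and $\psi^j$ at different times can be perturbed independently by bump functions, without changing the orbit.

**Lemma 1.** *Let $s$ be a vertex and let $T\subseteq\{0,\dots,n\}$ have $D^s$ elements. The pairs $(F,x)$ for which the orbit of $x$ is simple and the differentials $\mathrm dy^s_t(x)$, $t\in T$, are linearly independent form an open dense set.*

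*Proof.* Openness is clear. If an orbit has no repetitions up to time $t$, then the argument of each $f^j$ at time $t$ differs from its earlier arguments. A small change of $f^j$ near that argument moves $x^j_{t+1}$ off the earlier points. By induction, simple orbits are dense.

Fix a simple orbit, and choose coordinates on $\mathcal M^j$ near each $x^j_t$. The differentials involve only $\operatorname{An}(s)$, so they form a square matrix. Its determinant is a polynomial in the entries of the Jacobians of the $f^j$ and of $\mathrm d\psi^s$ along the orbit. These entries can be perturbed independently, so it suffices to find one assignment of them with nonzero determinant.

Call the $D^s$ coordinate indices $(j,a)$, with $j\in\operatorname{An}(s)$ and $1\le a\le d^j$, *slots*. For each $j\neq s$ choose a child $j^+\in\operatorname{An}(s)$. The arrows $(j,a)\to(j,a-1)$ for $a>1$, and $(j,1)\to(j^+,1)$ for $j\ne s$, form a tree directed towards the root $(s,1)$. The graph permits a Jacobian entry along each arrow and on the diagonal. List the slots as $u_1,\dots,u_{D^s}$ in order of non-increasing distance from the root.

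Let $\mathrm d\psi^s$ always read the root, and let the Jacobian be the identity at times outside $T$. At the $k$th time in $T$, let it shift the contents of the path from $u_k$ to the root one step along that path. This discards the old content of the root, leaves zero in $u_k$, and fixes all slots off the path.

The path uses only slots $u_l$ with $l\ge k$. By induction, at the $k$th time in $T$ the slots $u_k,\dots,u_{D^s}$ hold, one each, the initial coordinates not yet read. The readings thus return every initial coordinate once, and the determinant is $\pm1$. ∎

Comparing the numbers of equations and unknowns does not prove a lower bound, because bottlenecks in $G$ can force readings at different vertices to be dependent. The next proof allows for all such dependencies. An orbit *lies in* a subset $Q$ of the disjoint union $\bigsqcup_j\mathcal M^j$ if all its points $x^j_t$ do. Given a function $\eta$ on $\mathcal M^s$, we write $F+\eta$ for $F$ with $\psi^s$ replaced by $\psi^s+\eta$.

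**Lemma 2.** *Let $s$ be a sink and let $S\subseteq\operatorname{An}(s)$ be a downstream set with $\kappa(S)\le D^s+d(S)$. Let $Q$ be open, and let $\mathcal U$ be an open set of systems, one of which has an orbit lying in $Q$. Then there are a nonempty open set $\mathcal U'\subseteq\mathcal U$ and a smooth function $\eta$ on $\mathcal M^s$, supported in $Q$, with the following property. Every system in $\mathcal U'+\eta$ has two orbits lying in $Q$ with equal readings and different values of $y^s_{n+1}$.*

*Proof.* Note that $s\in S$. If $\kappa^s\le D^s$, replace $S$ by $\{s\}$ and add readings at $s$ until $\kappa^s=D^s+1$. This preserves the hypothesis and strengthens the conclusion. We may therefore assume $\kappa^s\ge D^s+1$.

Let $L$ consist of the last $D^s+1$ readings at $s$, taken at times $t_0<t_1<\dots<t_{D^s}$. Let $I$ consist of the other readings in $S$, so that $|I|\le d(S)-1$. Let $\omega=(s,n+1)$ be the target, and write $y_\lambda=y^i_t$ for $\lambda=(i,t)$.

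Split the initial state as $x=(z,w)$, where $z$ is the part in $S$. Since $S$ is downstream, readings outside $S$ depend only on $w$. Put $a_\lambda=\partial_z y_\lambda$.

*Step 1: a point of constant rank.* Consider the pairs in $\mathcal U\times\mathcal M$ whose orbit is simple, lies in $Q$, and has $\mathrm dy^s_{t_1},\dots,\mathrm dy^s_{t_{D^s}}$ independent. By Lemma 1 they form a nonempty open set. Choose $(F,\bar x)$ in this set to maximise

$$
\sum_{J\subseteq I\cup L\cup\{\omega\}}\operatorname{rank}\{a_\lambda:\lambda\in J\}.
$$

Each rank is lower semicontinuous. Hence all of them are constant on a neighbourhood $\mathcal N$ of $(F,\bar x)$.

*Step 2: $a_\omega$ is not in the span of $\{a_\lambda:\lambda\in I\}$.* Since $|I|<d(S)$, some nonzero vector $v$ in the $z$ directions at $\bar x$ is annihilated by these covectors. Let $v_t$ be its image at time $t$. The $D^s$ independent differentials form a basis of the covectors on $\operatorname{An}(s)\supseteq S$. One of them is nonzero on $v$, so $v^s_{t_k}\ne0$ for some $k\geq 1$.

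Now $v^s_{t+1}$ equals $(\partial f^s/\partial x^s)\,v^s_t$ plus terms from the parents. Arbitrarily small changes of $\partial f^s/\partial x^s$ at the times $t_k,\dots,n$, made in turn, ensure $v^s_{n+1}\neq0$. A small change of $\mathrm d\psi^s$ at $\bar x^s_{n+1}$ then gives $a_\omega(v)\ne0$.

These changes do not affect $a_\lambda$ for $\lambda\in I$, because $s$ is a sink and its readings in $I$ precede $t_0$. So adjoining $\omega$ to $I$ raises the rank somewhere in $\mathcal N$, and therefore everywhere in $\mathcal N$.

*Step 3: curves along which the readings in $I$ are constant.* The $a_\lambda$ with $\lambda\in L$ span all covectors in $z$. Take a maximal independent subset of $I$, adjoin $\omega$, and extend by elements of $L$ to a basis indexed by $B\cup\{\omega\}$. Then

$$
\big(w,\ \langle y_\lambda\rangle_{\lambda\in B},\ y_\omega\big)
$$

is a coordinate system near $\bar x$, for $F$ and for every nearby system $\tilde F$. Let $\gamma(x,\rho)$ be the state obtained from $x$ by adding $\rho$ to the last coordinate. By the inverse function theorem, for $\tilde F$ near $F$ the map $\gamma$ is defined on a fixed neighbourhood of $(\bar x,0)$, satisfies $(\tilde F,\gamma(x,\rho))\in\mathcal N$ there, and depends continuously on $\tilde F$ in $C^1$. We take this neighbourhood to be a product with an interval in $\rho$.

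Let $H$ be the set of $\lambda\in I\cup L$ for which $a_\lambda$ is in the span of the covectors indexed by $B$. Then $I\subseteq H$. By constancy of the ranks, $H$ is the same throughout $\mathcal N$. Consequently, for every nearby system,

> $(*)$ the states $x$ and $\gamma(x,\rho)$ agree on all readings outside $S$ and all readings in $H$, while their targets differ by $\rho$.

Let $T$ be the set of times of the readings in $L\setminus H$. For the system $F$ and each $t\in T$, the derivative $\partial_\rho\, y^s_t(\gamma(\bar x,\rho))$ is nonzero at $\rho=0$.

Choose disjoint open neighbourhoods $U_t\subseteq Q$ of the points $\bar x^s_t$, for $0\le t\le n+1$. Fix $\bar\rho>0$ so small that these derivatives are nonzero on $[0,\bar\rho]$, and that the orbit of $\hat x=\gamma(\bar x,\bar\rho)$ lies in $Q$ with $\hat x^s_t\in U_t$ for all $t$. For $t\in T$ the two orbits give different values of $y^s_t$, so $\hat x^s_t\ne\bar x^s_t$.

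*Step 4: matching the remaining readings.* Choose $\eta$ with support in $\bigcup_{t\in T}(U_t\setminus\{\bar x^s_t\})$ as follows.

* For $t\in T\setminus\{t_0\}$, the function $\psi^s+\eta$ equals the constant $\psi^s(\bar x^s_t)$ near $\hat x^s_t$.
* If $t_0\in T$, the function $\eta$ equals the constant $\psi^s(\bar x^s_{t_0})-\psi^s(\hat x^s_{t_0})$ near $\hat x^s_{t_0}$.

For $\tilde F$ near $F$, with the orbits and $\gamma$ computed from $\tilde F$, define

$$
\Delta_t(x,\rho)=(\tilde\psi^s+\eta)(x^s_t)-(\tilde\psi^s+\eta)\big(\gamma(x,\rho)^s_t\big),\qquad t\in T .
$$

When $\tilde F=F$, the map $\Delta$ vanishes at $(\bar x,\bar\rho)$. Near that point, its components with $t\ne t_0$ equal $y^s_t(x)-y^s_t(\bar x)$. They have independent differentials and do not depend on $\rho$. The component $\Delta_{t_0}$, if present, has nonzero derivative in $\rho$. The derivative of $\Delta$ is therefore onto.

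It follows that, for all $\tilde F$ in a neighbourhood $\mathcal U'\subseteq\mathcal U$ of $F$, the map $\Delta$ has a zero $(x,\rho)$ close to $(\bar x,\bar\rho)$. The function $\eta$ vanishes on $U_t$ for $t\notin T$, so $(*)$ remains true of this pair for $\tilde F+\eta$. The orbits of $x$ and $\gamma(x,\rho)$ thus lie in $Q$ and have equal readings, while their targets differ by $\rho\neq0$. ∎

### 5.2 Counting ambiguous orbits

For the converse we must allow orbits to revisit points, or to meet each other, at some vertices and not at others. Fix two orbits $(x_t)$ and $(x'_t)$. At vertex $j$ and time $t$ they supply two *points* $x^j_t,x'^j_t$ and two *arguments* of $f^j$. A point or argument is *new* if it occurred at $j$ in neither orbit before time $t$.

Let $p_j(t)$ and $q_j(t)$ be the numbers of distinct new points and distinct new arguments. An argument containing a new point is new, so

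$$
q_j(t)\ge p_k(t)\qquad\text{for all }k\in\{j\}\cup\Pi(j). \tag{4}
$$

In particular, the *excess* $e_j(t)=q_j(t)-p_j(t)$ is nonnegative.

Build a graph on the points at $j$ by adding, in order of time, an edge from $x^j_t$ to $x'^j_t$ for each $(j,t)\in\Lambda$. Put $r_j(t)=1$ if an edge added at time $t$ joins two different components, and $r_j(t)=0$ otherwise. For an ancestral set $A$ and $0\le m\le n$, define

$$
\delta(A,m)=\sum_{j\in A}\Big(d^jp_j(m+1)-\sum_{t\le m}\big(d^je_j(t)+r_j(t)\big)\Big). \tag{5}
$$

This number depends only on the *pattern* of equalities among the points at each vertex of $A$, up to time $m+1$.

**Lemma 3.** *For a generic system the following holds for every $\Lambda$, $A$, $m$ and pattern. The pairs of initial states on $A$ that have this pattern, and have equal readings on $A$ up to time $m$, lie in a smooth image of a manifold of dimension $\delta(A,m)$. In particular, any two orbits with equal readings satisfy $\delta(A,m)\ge0$.*

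*Proof.* There are finitely many cases, so fix one whose pattern occurs for some system. Let $C$ be the manifold of assignments of distinct points of $\mathcal M^j$ to the equality classes at $j$, for all $j\in A$. It has dimension $\sum_jd^j\sum_{t\le m+1}p_j(t)$.

Impose two kinds of condition on $C$. For each distinct argument at $j$ up to time $m$, require $f^j$ to send it to the point that follows it in the pattern. For each edge with $r_j(t)=1$ and $t\le m$, require $\psi^j$ to agree at its ends. These conditions say that a map from $C$ meets a closed submanifold, namely a product of diagonals and zeros. Its codimension is $\sum_j\sum_{t\le m}(d^jq_j(t)+r_j(t))$, which equals $\dim C-\delta(A,m)$.

At each point of $C$ the arguments of $f^j$ are distinct, so its values there can be varied independently. The same is true of the values of $\psi^j$. The chosen edges form a forest, so the differences of $\psi^j$ along them can also be varied independently.

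Hence, given a system and a compact subset of $C$, finitely many bump perturbations give a family that is jointly transverse near that subset. Transversality on the subset is therefore dense, and it is also open. Exhausting $C$ by countably many compact sets shows that transversality on $C$ is generic. The solutions then form a manifold of dimension $\delta(A,m)$, empty if this number is negative, and the initial states are smooth functions on it. ∎

In the rest of this subsection the system satisfies Lemma 3, and the two orbits have equal readings.

**Lemma 4.** *If $(i,t)\in\Lambda$ and $x_t,x'_t$ differ at some ancestor of $i$, then*

$$
r_i(t)+\sum_{j\in\operatorname{An}(i)}e_j(t)\ge1 .
$$

*Proof.* Suppose that all these terms vanish. We first claim that if $j\in\operatorname{An}(i)$ has $p_j(t)=0$, then $e_j(u)=r_j(u)=0$ for all $u\le t$.

Indeed, $q_j(t)=p_j(t)=0$, so by (4) the parents of $j$ have no new points at time $t$. Repeating this gives $q_k(t)=0$ for all $k\in\operatorname{An}(j)$. Old arguments have old values, so $p_k(t+1)=0$ for these $k$. The claim now follows from $\delta(\operatorname{An}(j),t)\ge0$.

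Suppose first that $x^i_t\ne x'^i_t$. Since $r_i(t)=0$, these points are already joined by earlier edges. Thus $p_i(t)=0$, and $r_i(u)=1$ for some $u<t$. This contradicts the claim.

Suppose instead that $x^i_t=x'^i_t$. A path from a differing ancestor to $i$ contains an edge $k\to j$ with $x^k_t\ne x'^k_t$ and $x^j_t=x'^j_t$. The two arguments at $j$ are then distinct but have the same $j$-coordinate. If that point were new, we would have $e_j(t)=2-1=1$. So $p_j(t)=0$.

However, $\sum_{u\le t}e_j(u)$ is the number of distinct arguments minus the number of distinct points at $j$ up to time $t$. This is positive, because the projection from arguments to points is onto and not injective. Again the claim is contradicted. ∎

**Lemma 5.** *Suppose $x_n\ne x'_n$, and let $S$ be the set of descendants of the vertices at which they differ. Then*

$$
0\le\delta(\operatorname{An}(S),n)\le d(S)+d(\operatorname{An}(S))-\theta(S).
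$$

*Proof.* If $j\notin S$, the orbits agree on $\operatorname{An}(j)$ at time $n$, so $p_j(n+1)\le1$. The positive terms in (5) therefore sum to at most $d(S)+d(\operatorname{An}(S))$.

If $i\in S$, the orbits differ on $\operatorname{An}(i)$ at time $n$. That subsystem is autonomous, so they differ on it at all earlier times. By Lemma 4, each time at which $S$ is read subtracts at least one in (5). ∎

Lemma 5 counts simultaneous readings only once. When no subsystem is one-dimensional, a single excess can pay for two readings, and this is enough for our purposes.

**Lemma 6.** *Suppose every $d^j\ge2$. Let $R\subseteq\mathcal V$ contain all sinks. For $i\in R$, let $P^R_i$ be the set of vertices whose only descendant in $R$ is $i$. If $\kappa^i\ge D^i+d(P^R_i)+1$ for all $i\in R$, then the schedule reconstructs.*

*Proof.* Suppose $x_n\neq x'_n$. Take $S$ as in Lemma 5, and let $A=\operatorname{An}(S)$. Write $e_j$ and $r_j$ for the sums over $t\le n$, and put $u_j=d^j-e_j$. Every ancestral set $A'$ satisfies

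$$
2\sum_{j\in A'}u_j\ \ge\ \sum_{j\in A'}d^j(2-e_j)\ \ge\ \delta(A',n)\ \ge\ 0. \tag{6}
$$

For $i\in R\cap S$, summing Lemma 4 over the readings at $i$ gives $r_i>d(P^R_i)+\sum_{j\in\operatorname{An}(i)}u_j$.

For $j\in A$, let $c_j\ge1$ be the number of its descendants in $R\cap S$. The sets $\{j:c_j\ge k\}$ are ancestral. Applying (6) to them for $k\ge3$ gives $\sum_jc_ju_j\ge\sum_j\min(2,c_j)u_j$. Therefore

$$
\sum_{i\in R\cap S}r_i\ >\ \sum_{i\in R\cap S}d(P^R_i)+\sum_{j\in A}\min(2,c_j)\,u_j .
$$

Consider the contribution of a vertex $j\in A$ to the right side.

* If $c_j\ge2$, it is $2u_j\ge d^j(2-e_j)$.
* If $c_j=1$ and $j\in S$, then $j$ lies in one of the sets $P^R_i$ in the sum, and it is $d^j+u_j\ge d^j(2-e_j)$.
* If $c_j=1$ and $j\notin S$, it is at least $u_j\ge d^j(1-e_j)$, and here $p_j(n+1)\le1$.

In each case the contribution is at least $d^j(p_j(n+1)-e_j)$. Hence $\delta(A,n)<0$, contrary to Lemma 3. ∎

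### 5.3 Deriving the thresholds

We can now characterise the feasible allocations of delay coordinates.

**Theorem 1.** *Fix a DAG, its manifolds, and $n\ge d$.*

*(a) Let $\mathcal D$ be any nonempty open set of invertible dynamics $\{f^i\}$. There is a nonempty open set of systems, with dynamics in $\mathcal D$, on which every deficient schedule fails to predict some sink.*

*(b) For a generic system, invertible or not, every schedule with $\theta(S)>d(S)+d(\operatorname{An}(S))$ for all downstream sets $S$ reconstructs.*

*Consequently, an allocation $\langle\kappa^i\rangle$ is realised by a generically reconstructing schedule, for some $n$, if and only if*

$$
\sum_{i\in S}\kappa^i\ \ge\ d(S)+d(\operatorname{An}(S))+1\qquad\text{for every downstream set }S. \tag{7}
$$

*Proof.* (a) List the deficient schedules as $\Lambda_1,\dots,\Lambda_l$, and fix dynamics in $\mathcal D$. Each map $x\mapsto x^j_t$ is a submersion, so preimages of finite sets are nowhere dense. We can therefore choose $l$ orbits, no two of which share a point at any vertex. Enclose them in disjoint open sets $Q_1,\dots,Q_l$. Let $\mathcal U_0$ be the open set of systems with dynamics in $\mathcal D$ that have an orbit in each $Q_k$.

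Given a nonempty open set $\mathcal U_{k-1}\subseteq\mathcal U_0$, use (3) to apply Lemma 2 to $\Lambda_k$, $Q_k$ and $\mathcal U_{k-1}$. Put $\mathcal U_k=\mathcal U'+\eta$, which is again open and contained in $\mathcal U_0$. On $\mathcal U_k$ the schedule $\Lambda_k$ fails through two orbits in $Q_k$. The earlier failures survive, because $\eta$ vanishes on $Q_1,\dots,Q_{k-1}$. The set $\mathcal U_l$ is as required.

Part (b) follows from Lemma 5. For the last statement, (7) is necessary by (a). It is sufficient by (b), since taking all readings at different times gives $\theta=\kappa$. ∎

In part (a) one open set defeats all deficient schedules at once. It therefore does not help to choose the sensors and lags, up to the horizon $n$, after seeing the system.

Nor need the ambiguous states be transient. Take every $\mathcal M^j$ to be a two-torus, and take $\mathcal D$ to be a small neighbourhood of a product of hyperbolic automorphisms. By the structural stability of Anosov diffeomorphisms, every member of $\mathcal D$ is topologically transitive on all of $\mathcal M$.

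**Theorem 2.** *The least size of a generically reconstructing schedule is the number $K(G)$ in (1). Every smaller schedule is deficient. The minimum is attained by reading only the sinks, with*

$$
\kappa^s=D^s+d(P_s)+1, \tag{8}
$$

*and with separated delays. If every $d^j\ge2$, it is attained by (8) with arbitrary reading times. Among networks of total dimension $d\ge4$, the largest value of $K(G)$ is $\lfloor(d+3)^2/4\rfloor$.*

*Proof.* The sum of (8) over the sinks counts $d^j$ once for each sink reachable from $j$, and once more if $\sigma_j=1$. It therefore equals $K(G)$. The sets $P_s$ are disjoint, so a smaller schedule has $\kappa(P_s)\le D^s+d(P_s)$ for some $s$ and is deficient.

With (8) and separated delays, (2) gives

$$
\theta(S)=1+\sum_{\text{sinks }s\in S}(\kappa^s-1)>d(S)+d(\operatorname{An}(S)),
$$

so Theorem 1(b) applies. If every $d^j\ge2$, apply Lemma 6 with $R$ the set of sinks.

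If $\sigma=1$, then $K(G)=2d+1\le\lfloor(d+3)^2/4\rfloor$. If $\sigma\ge2$, let $d_0\ge\sigma$ be the total dimension of the sinks. Then

$$
K(G)\le\sigma+2d_0+\sigma(d-d_0)\le\sigma(d+3-\sigma)\le\lfloor(d+3)^2/4\rfloor .
$$

Equality holds when $\sigma=\lfloor(d+3)/2\rfloor$ and one vertex of dimension $d-\sigma$ drives $\sigma$ one-dimensional sinks. ∎

Quadratic growth needs neither large degrees nor large subsystems. Take a directed path of $m$ vertices, give each vertex one further child that is a sink, and let all dimensions be one. Then $d=2m$ and $K(G)=m(m+7)/2+1$. A network of this kind with 100 subsystems needs 1426 readings, whereas $2d+1=201$.

We turn to the local statement. Given a delay schedule with all $\kappa^i\ge1$, let $\Lambda_i$ be its restriction to $\{i\}\cup\Pi(i)$. Lemma 1 of [1] asserts that $\Lambda_i$ predicts $i$.

**Theorem 3.** *(a) Whatever the delays, $\Lambda_i$ fails to predict $i$ on a nonempty open set of invertible systems unless*

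$$
\kappa^i\ge D^i+d^i+1\qquad\text{and}\qquad\kappa^i+\sum_{p\in\Pi(i)}\kappa^p\ge2D^i+1. \tag{9}
$$

*(b) Suppose that the delays are separated, or that every $d^j\ge2$. Then, generically, $\Lambda_i$ predicts $i$ for all $i$ if and only if $\kappa^i\ge D^i+d^i+1$ for all $i$.*

*Proof.* We may work in the subsystem on $\operatorname{An}(i)$, since the other local maps play no part and can be chosen invertible. Its only sink is $i$. Part (a) is Lemma 2 with $S=\{i\}$ and with $S=\operatorname{An}(i)$. It also gives necessity in (b).

For sufficiency, suppose first that the delays are separated. A downstream set $S$ of the subsystem contains $i$, and each of its other vertices is an ancestor of some $p\in S\cap\Pi(i)$. For the schedule $\Lambda_i$ we therefore have

$$
\theta(S)=\kappa^i+\sum_{p\in S\cap\Pi(i)}(\kappa^p-1)\ >\ D^i+d^i+\sum_{p\in S\cap\Pi(i)}D^p\ \ge\ D^i+d(S).
$$

By Theorem 1(b), $\Lambda_i$ reconstructs the subsystem, and so it predicts $i$. If every $d^j\ge2$, apply Lemma 6 with $R=\{i\}\cup\Pi(i)$. Here $P^R_i=\{i\}$, and $P^R_p$ is empty for each parent $p$. ∎

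One-dimensional subsystems do require care with the reading times. Consider the edges $g\to h$, $h\to s_1$ and $h\to s_2$, where $\mathcal M^g$ is a two-torus and the other manifolds are circles. Formula (8) gives six readings at each sink. Suppose that both sinks are read at times $0,\dots,5$.

Let $f^h(u,w)=u+\varphi(w)$. Let $f^g$ be a diffeomorphism with two orbits whose eight points $w_t,w'_t$, $0\le t\le3$, are distinct. Choose $\varphi$ to vanish at these points, with derivatives that make the four functions $\varphi(w_t)-\varphi(w'_t)$ local coordinates in $(w_0,w'_0)$. Start $h$, $s_1$ and $s_2$ identically in both orbits.

The four equations $x^h_t=x'^h_t$, $1\le t\le4$, now have a regular solution in $(w_0,w'_0)$, which persists under perturbation. For this solution the sinks agree up to time $5$. Thus twelve readings with unit delays fail on an open set, although the same allocation with separated delays succeeds generically.

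### 5.4 The information criterion and information transfer

Suppose the observations are discretised into $b\ge2$ symbols. For $N$ samples, the criterion of [1, Theorem 2] is

$$
g(G)=-N\sum_iH\Big(Y^i_{n+1}\,\Big|\,Y^{i,(\kappa^i)}_n,\langle Y^{p,(\kappa^p)}_n\rangle_{p\in\Pi(i)}\Big)-\beta(N)\,(b-1)\sum_ib^{\,\kappa^i+\sum_{p\in\Pi(i)}\kappa^p}.
$$

Here $Y^{i,(\kappa^i)}_n$ is the delay vector at $i$ and $H$ is empirical conditional entropy. The weight $\beta(N)$ is $1$ for AIC and $(\log N)/2$ for BIC.

**Proposition 1.** *Suppose that $i$ has a parent and that $\Lambda_i$ generically predicts $i$. If $N\log_2b<\beta(N)\,b^{2D^i}$, then on every dataset the true graph scores strictly less than the graph with all edges into $i$ deleted.*

*Proof.* The deletion lowers the first term by at most $N\log_2b$. Put $k=\kappa^i+\sum_p\kappa^p$. Then $k>\kappa^i$, and $k\ge2D^i+1$ by (9). The penalty falls by $\beta(N)(b-1)(b^k-b^{\kappa^i})\ge\beta(N)\,b^{2D^i}$. ∎

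The required sample size is thus exponential in the depth of the graph, even for a path. At the same embedding dimensions, exact observations of the parents are almost surely redundant. This makes precise, for synchronous GDSs, the objection to Granger causality raised by Sugihara et al. [17]. The threshold $\kappa^i>D^i$ parallels the almost sure thresholds in [13].

**Proposition 2.** *Suppose $\kappa^i>D^i$, as (9) requires. For a generic system whose initial state has a density, the transfer entropy from the parents of $i$ to $i$, computed from undiscretised observations, is zero.*

*Proof.* Apply Lemmas 3 and 5 to the subsystem on $\operatorname{An}(i)$, using only the readings at $i$. The pairs with equal readings and different states at time $n$ lie in finitely many smooth images of manifolds of dimension at most $2D^i-\kappa^i<D^i$. Their first components form a null set.

Off this set, $y^i_{n+1}$ equals its maximum over all initial states with the same delay vector at $i$. By compactness, that maximum is an upper semicontinuous, hence measurable, function of the delay vector. The conditional mutual information that defines the transfer entropy is therefore zero. ∎

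## 6 Discussion and future work

We have found the exact extent of the two reconstruction statements behind the information criterion of [1]. The single condition $\sum_i\kappa^i\ge2d+1$ must be replaced by the inequalities (7), of which it is the case $S=\mathcal V$. The local predictor exists, but its embedding dimension is set by the whole ancestry of a subsystem. Our positive results do not assume invertibility. For noise-free synchronous GDSs they therefore give the extension to endomorphisms conjectured in [1], in the sense that past readings determine the present state, and with the corrected counts.

The positive results establish that the state is determined by the readings, which is the property used in deriving the likelihood. We have not proved that the delay map is also an immersion at the same thresholds. The lower bounds apply to smooth embeddings as well, since they rule out injectivity.

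The lower bounds concern reconstruction of every state, as the theorems in [3, 8] do. They do not exclude shorter schedules that work for almost every state, or on an attractor of small dimension. An improvement of the criterion along the present lines must weaken the reconstruction requirement in some such way, or restrict the class of systems.

Two combinatorial questions remain. The first is the least number of readings when one-dimensional subsystems are present and all sensors must share one delay. The second is the analogue of (1) for graphs with cycles, where a terminal component can carry several sensors.

## References

[1] O. M. Cliff, M. Prokopenko and R. Fitch, "An information criterion for inferring coupling of distributed dynamical systems," arXiv:1605.06931, 2016.

[2] O. M. Cliff, M. Prokopenko and R. Fitch, "Inferring coupling of distributed dynamical systems via transfer entropy," arXiv:1611.00549, 2016.

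[3] F. Takens, "Detecting strange attractors in turbulence," *Lecture Notes in Mathematics*, vol. 898, 1981.

[4] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[5] D. Aeyels, "On the number of samples necessary to achieve observability," *Systems Control Lett.*, vol. 1, 1981.

[6] F. Takens, "The reconstruction theorem for endomorphisms," *Bull. Braz. Math. Soc.*, vol. 33, 2002.

[7] T. Sauer, J. A. Yorke and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[8] E. R. Deyle and G. Sugihara, "Generalized theorems for nonlinear state space reconstruction," *PLoS ONE*, vol. 6, 2011.

[9] J. Stark, "Delay embeddings for forced systems. I. Deterministic forcing," *J. Nonlinear Sci.*, vol. 9, 1999.

[10] R. Joly, "Observation and inverse problems in coupled cell networks," *Nonlinearity*, vol. 25, 2012; arXiv:1103.1720.

[11] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, 1974.

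[12] T. Berry and T. Sauer, "Reconstruction of network dynamics from partial observations," arXiv:2404.13088, 2024.

[13] K. Barański, Y. Gutman and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020; and "Predicting dynamical systems with too few time-delay measurements: error estimates," arXiv:2401.15712, 2024.

[14] U J. Choi, "A Takens embedding under stochastic coordinate erasure: topological reconstruction and finite-time prediction," arXiv:2611.35444, 2026.

[15] E. Hrushovski, "A new strongly minimal set," *Ann. Pure Appl. Logic*, vol. 62, 1993.

[16] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[17] G. Sugihara et al., "Detecting causality in complex ecosystems," *Science*, vol. 338, 2012.
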